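# Outer Learning Rates in Local SGD: A Short Proof by Mean and Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD saves communication by letting each node take several stochastic gradient steps before a server averages the updates and rescales them by an outer learning rate. Khaled et al. (2025) proved a guarantee for this method on smooth convex problems that covers both small and large inner learning rates. We give a simpler proof of their theorem. Given the starting point of a round, the nodes are independent copies of one SGD run, so the expected progress of the round depends only on the mean and variance of that run. Each is controlled by a one-step inequality that involves neither the outer learning rate nor the number of nodes. The argument also yields a wider stepsize range, smaller constants, and a smaller noise term when the outer learning rate is below one.

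## 1 Introduction

When training is spread over poorly connected machines, synchronizing after every gradient step is too costly. Methods such as DiLoCo (Douillard et al., 2023) synchronize only occasionally and pass the averaged update to an outer optimizer. The basic method of this kind is Generalized Local SGD. It has $M$ nodes, $R$ rounds of $H$ local steps, an inner stepsize $\eta>0$ and an outer stepsize $\gamma>0$. Starting from a fixed $x_0$, round $r$ computes

$$
y_{m,r,0}=x_r,\qquad y_{m,r,h+1}=y_{m,r,h}-\eta g_{m,r,h},\qquad x_{r+1}=(1-\gamma)x_r+\frac{\gamma}{M}\sum_{m=1}^M y_{m,r,H},\tag{1}
$$

where $g_{m,r,h}$ is a stochastic gradient of the objective $f$ at $y_{m,r,h}$. Ordinary Local SGD is the case $\gamma=1$.

The main theorem of Khaled et al. (2025, Theorem 1) describes how the two stepsizes interact. Its proof follows the average of the $M$ nodes through the round. This average is random, so gradient noise, disagreement between nodes and the outer stepsize all have to be handled together. We separate them by following the *expectation of one node* instead.

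**Contributions.**

- We prove the theorem from a single lemma about ordinary SGD (Lemma 1) and one expansion of a square. The proof is self-contained and treats $\gamma\le1$ and $\gamma>1$ together.
- The same proof gives a slightly stronger statement (Theorem 1). The stepsize threshold rises from $1/4$ to $1$, and the factor $\max(\gamma,1)$ in the noise term becomes $\gamma$.

## 2 Related Work

The standard analysis of Local SGD tracks the virtual average of the local iterates and bounds how far the nodes drift from it (Stich, 2019; Khaled et al., 2020; Woodworth et al., 2020). It remains in use in recent work (Patel et al., 2026). Karimireddy et al. (2020) allow an outer stepsize but need $\eta=O(1/(LH))$. Khaled et al. (2025) remove this restriction, and theirs is the only earlier proof of their theorem that we know.

The expected SGD iterate has been studied before. Glasgow et al. (2022) bound its distance from the gradient descent iterate, which they call the iterate bias. Closest to us in technique, Wang et al. (2022) bound the error of Local SGD in terms of this bias and the variance of a round's update, for strongly convex objectives and $\gamma\le1/4$. We also split the update into mean and variance, but we never compare it with gradient descent. We prove a descent inequality for the mean itself, in which the variance acts like the additive error of an inexact oracle (Devolder et al., 2014). Our variance bound is a one-node version of the drift argument of Woodworth et al. (2020). Karbalayghareh et al. (2026) use a similar variance recursion with small stepsizes.

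Without noise, our calculation reduces to the classical one for composing and relaxing averaged operators (Bauschke and Combettes, 2017). Fixed-point views of local methods and of outer optimizers appear in Malinovsky et al. (2020) and Jiang et al. (2026).

## 3 Theory

### 3.1 Preliminaries

Our setting is that of Khaled et al. (2025).

**Assumption 1.** The objective $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, $\nabla f$ is $L$-Lipschitz, and the minimum of $f$ is attained at a point $x_*$.

**Assumption 2.** A query at $x$ returns a random vector $g(x)$ with $\mathbb E g(x)=\nabla f(x)$ and $\mathbb E\|g(x)-\nabla f(x)\|^2\le\sigma^2$. Sampling is i.i.d.: all nodes use the same oracle, and each query uses a fresh independent sample.

We write $D=\|x_0-x_*\|$ and $(a)_+=\max(a,0)$. For a random vector $Y$, we write $\operatorname{Var}(Y)=\mathbb E\|Y-\mathbb EY\|^2$. The output of the algorithm is

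$$
\bar y=\frac1{MRH}\sum_{m=1}^M\sum_{r=0}^{R-1}\sum_{h=0}^{H-1}y_{m,r,h}.
$$

### 3.2 Main convergence result

**The existing guarantee.** With the constants from its proof, Theorem 1 of Khaled et al. (2025) says that if $\eta L(1+(\gamma-1)_+H)\le\frac14$, then

$$
\mathbb Ef(\bar y)-f(x_*)\le\frac{2D^2}{\eta\gamma RH}+\frac{2\eta\max(\gamma,1)\sigma^2}{M}+8L\eta^2\sigma^2H.\tag{2}
$$

**New analysis.** We prove it in the following form.

**Theorem 1.** *Under Assumptions 1 and 2, let $\eta,\gamma>0$ satisfy*

$$
\eta L\bigl(1+(\gamma-1)_+H\bigr)\le1.\tag{3}
$$

*Then the output of (1) satisfies*

$$
\mathbb Ef(\bar y)-f(x_*)\le\frac{D^2}{2\eta\gamma RH}+\frac{\eta\gamma\sigma^2}{2M}+\frac{L\eta^2\sigma^2(H-1)}{2}.\tag{4}
$$

**Implications of Theorem 1.** Condition (3) is weaker than the condition for (2), and each term of (4) is at most a quarter of the corresponding term of (2). The original theorem therefore follows at full strength, along with every rate obtained by tuning it. For $H=1$, the right side of (4) depends on the stepsizes only through $\eta\gamma$, as the server iterates do. If $\alpha=\eta\gamma H\le1/L$ is fixed and $\eta\to0$, it tends to $\frac{D^2}{2\alpha R}+\frac{\alpha\sigma^2}{2MH}$, the usual bound for SGD with batch size $MH$.

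**Proof sketch for Theorem 1.** Condition on the start of round $r$. Let $Y_0=x_r,Y_1,\dots,Y_H$ be the iterates of one node, and let $\mu_h$ be their means. Since the nodes are i.i.d.,

$$
\mathbb E\|x_{r+1}-x_*\|^2=\|(1-\gamma)\mu_0+\gamma\mu_H-x_*\|^2+\frac{\gamma^2}{M}\operatorname{Var}(Y_H).
$$

Gradient steps are nonexpansive, so $\operatorname{Var}(Y_h)\le\eta^2\sigma^2h$. The means obey the usual distance inequality for gradient descent, up to an error of $2\eta L\operatorname{Var}(Y_h)$. One variance bound thus accounts for both noise terms in (4). The distance inequality has a spare term $(\frac1{\eta L}-1)\|\mu_{h+1}-\mu_h\|^2$, and condition (3) ensures that these spare terms pay for extrapolating beyond $\mu_H$. Appendix A gives the complete proof.

**Comparison with the original proof.** Khaled et al. (2025, Appendix B.2) use three lemmas besides nonexpansiveness: a regret identity for the virtual average, a drift bound over all pairs of nodes, and a martingale variance formula. They combine these through Young's inequality with a tuned parameter, and then derive separate recursions for $\gamma\le1$ and $\gamma\ge1$.

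Here a one-line variance recursion replaces both the drift bound and the martingale computation. The virtual average, Young's inequality and the case split are not needed. We keep their key idea of retaining the negative squared displacement over a round: identity (8) below is their regret identity in another form, applied to the means.

The variance recursion also settles a detail of the original argument. For $\gamma\ge1$, that argument bounds the conditional variance of $\frac1M\sum_{m,h}g_{m,r,h}$ by $\sigma^2H/M$, citing the martingale formula. The gradients there are centered at their means given the start of the round, so they need not be martingale differences. The bound is nevertheless true, by Lemma 1(a) with $h=H$ and independence of the nodes.

## 4 Conclusion and Future Work

With i.i.d. data, the convergence of Generalized Local SGD follows from the mean and variance of a single SGD run. We have not treated the momentum, acceleration or high-probability results of Khaled et al. (2025). Since Lemma 1 does not involve the server, it may also be useful for other outer optimizers.

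# Supplementary material

## A Guarantees for Generalized Local SGD

After translating and subtracting a constant, we may assume that $x_*=0$ and $f(x_*)=0$. All expectations below are finite: the iterates have finite second moments by induction, and $0\le f(x)\le\frac L2\|x\|^2$.

### A.1 Algorithm-independent facts

We use one textbook inequality (Nesterov, 2018, Theorem 2.1.5). Under Assumption 1, for all $u,v$ and with $e=\nabla f(u)-\nabla f(v)$,

$$
f(u)-f(v)+\frac1{2L}\|e\|^2\le\langle\nabla f(u),u-v\rangle.\tag{5}
$$

It follows by bounding $f(v+e/L)$ from below using convexity at $u$, and from above using smoothness at $v$.

Adding (5) to its copy with $u$ and $v$ exchanged gives $\|e\|^2\le L\langle e,u-v\rangle$. Hence, for $\eta L\le2$, the gradient step $T(u)=u-\eta\nabla f(u)$ is nonexpansive:

$$
\|T(u)-T(v)\|^2=\|u-v\|^2-2\eta\langle e,u-v\rangle+\eta^2\|e\|^2\le\|u-v\|^2.\tag{6}
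$$

### A.2 Convergence guarantee

**Lemma 1** (Variance and mean of SGD). *Let $\eta L\le1$. Run SGD, $Y_{h+1}=Y_h-\eta g(Y_h)$, from a deterministic point $Y_0$, and put $\mu_h=\mathbb EY_h$. Then for every $h\ge0$,*

$$
\begin{aligned}
&\text{(a)}\quad \operatorname{Var}(Y_h)\le\eta^2\sigma^2h,\\
&\text{(b)}\quad \|\mu_{h+1}\|^2-\|\mu_h\|^2+\Bigl(\frac1{\eta L}-1\Bigr)\|\mu_{h+1}-\mu_h\|^2\le-2\eta\,\mathbb Ef(Y_h)+2L\eta^3\sigma^2h.
\end{aligned}
$$

*Proof.* (a) The mean minimizes expected squared distance. Using this, then Assumption 2 conditionally on $Y_h$, and then (6), we get

$$
\operatorname{Var}(Y_{h+1})\le\mathbb E\|Y_{h+1}-T(\mu_h)\|^2\le\mathbb E\|T(Y_h)-T(\mu_h)\|^2+\eta^2\sigma^2\le\operatorname{Var}(Y_h)+\eta^2\sigma^2.
$$

The claim follows since $\operatorname{Var}(Y_0)=0$.

(b) Let $b=\mathbb E\nabla f(Y_h)$, so that $\mu_{h+1}=\mu_h-\eta b$. Take expectations in (5) with $u=Y_h$ and $v=0$, and use $\|b\|^2\le\mathbb E\|\nabla f(Y_h)\|^2$:

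$$
\begin{aligned}
\mathbb Ef(Y_h)+\frac{\|b\|^2}{2L}&\le\mathbb E\langle\nabla f(Y_h),Y_h\rangle\\
&=\langle b,\mu_h\rangle+\mathbb E\langle\nabla f(Y_h)-\nabla f(\mu_h),\,Y_h-\mu_h\rangle\\
&\le\langle b,\mu_h\rangle+L\operatorname{Var}(Y_h).
\end{aligned}
$$

The equality holds because $Y_h-\mu_h$ has mean zero, and the last step holds because $\nabla f$ is $L$-Lipschitz. Now multiply by $2\eta$, apply (a), and substitute $2\eta\langle b,\mu_h\rangle=\|\mu_h\|^2-\|\mu_{h+1}\|^2+\eta^2\|b\|^2$ and $\eta b=\mu_h-\mu_{h+1}$. ∎

*Proof of Theorem 1.* Condition on everything before round $r$, and write $\mathbb E_r$ for the conditional expectation. The $M$ local runs are then independent copies of the run in Lemma 1 with $Y_0=\mu_0=x_r$. The lemma applies because (3) implies $\eta L\le1$. By Cauchy–Schwarz and (3),

$$
(\gamma-1)\|\mu_H-\mu_0\|^2\le(\gamma-1)_+H\sum_{h=0}^{H-1}\|\mu_{h+1}-\mu_h\|^2\le\Bigl(\frac1{\eta L}-1\Bigr)\sum_{h=0}^{H-1}\|\mu_{h+1}-\mu_h\|^2.\tag{7}
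$$

By (1), $x_{r+1}$ has conditional mean $\mu_0+\gamma(\mu_H-\mu_0)$ and conditional variance $\gamma^2\operatorname{Var}(Y_H)/M$. Expanding the squared norm of the mean gives

$$
\mathbb E_r\|x_{r+1}\|^2=\|x_r\|^2+\gamma\Bigl[\|\mu_H\|^2-\|\mu_0\|^2+(\gamma-1)\|\mu_H-\mu_0\|^2\Bigr]+\frac{\gamma^2}{M}\operatorname{Var}(Y_H).\tag{8}
$$

By (7), the bracket is at most the sum over $h<H$ of the left side of Lemma 1(b). Applying both parts of the lemma, we obtain for every node $m$

$$
\mathbb E_r\|x_{r+1}\|^2\le\|x_r\|^2-2\eta\gamma\sum_{h=0}^{H-1}\mathbb E_rf(y_{m,r,h})+\gamma L\eta^3\sigma^2H(H-1)+\frac{\eta^2\gamma^2\sigma^2H}{M}.
$$

Take expectations, sum over $r<R$, discard $\mathbb E\|x_R\|^2\ge0$, and divide by $2\eta\gamma RH$:

$$
\frac1{RH}\sum_{r=0}^{R-1}\sum_{h=0}^{H-1}\mathbb Ef(y_{m,r,h})\le\frac{D^2}{2\eta\gamma RH}+\frac{\eta\gamma\sigma^2}{2M}+\frac{L\eta^2\sigma^2(H-1)}{2}.
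$$

Averaging over $m$ and using the convexity of $f$ gives (4). ∎
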